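# An Earth Mover's Law for Gossip SGD, Attained by Event Triggering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much communication can be saved by choosing when, and over which links, devices average their models. The schemes considered interleave constant-stepsize stochastic gradient descent (SGD) with arbitrary symmetric, positive semidefinite gossip steps. The losses may be nonconvex, and have Lipschitz gradients and Hessians, bounded dissimilarity and bounded gradient noise. Fix any connected graph on $n$ nodes and any non-identical placement of data classes on it. For all sufficiently small $\varepsilon$, the worst-case number of broadcasts needed for ergodic gradient norm $\varepsilon$ is, up to universal constants, $n\mathsf D^2\varepsilon^{-3}$ times an explicit function of the loss parameters. Here $\mathsf D$ is a Euclidean version of the earth mover's distance from the placement to a uniform one. A local threshold rule attains this cost while keeping the rate of centralized SGD. The lower bound holds even for schedules that know the losses and all future samples. For almost every placement, it also holds when only one iterate has to be accurate. On explicit networks, the rule saves a factor of order $n$ over periodic gossip and over every data-independent schedule.

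## I. Introduction

We begin with the scheduling question behind event-triggered learning, review what is known about it, and summarize our answer.

### A. Motivation and Challenges

In gossip-based learning, each device trains on its own data and occasionally averages its model with its neighbors. Zhai *et al.* [1] let a device transmit only after its model has moved by a threshold. In their experiments on label-skewed data, this gives a better accuracy–communication trade-off than periodic gossip, random link activation and random node activation.

Their analysis concerns the gradient norm and does not bound the number of transmissions. It therefore leaves open what causes the saving, and whether another schedule could save much more. We ask: *on a given network with a given placement of the data, how many transmissions does the best gossip schedule need, and can a local trigger match it?*

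Two difficulties arise. Adaptive schedules have no fixed mixing matrix, so spectral arguments do not apply to them. The answer must also depend jointly on the graph and the data, since moving the same data between nodes can change the cost by a factor of order $n^2$.

### B. Related Work

*Triggered Communication.* Dynamic averaging [2] and SPARQ-SGD [3] use triggers based on model deviation. Greedy gossip with eavesdropping [4] computes an average by pairing a node with its most different neighbor. Our algorithm combines the trigger of [1], a thresholded form of the pairing idea in [4], and a decomposition into matchings as in [5].

*Mixing Design.* The framework of [6] covers changing topologies and local updates through a consensus-rate parameter. Link rates are optimized for the spectral gap in [5], [7], and Lipschitz embeddings of the graph appear in [7] as dual variables. The closest works on data-dependent mixing are [8], [9], which choose the weights to reduce an upper bound on the error. They do not give a matching converse over schedules. Zhao *et al.* [10] relate weight divergence in federated averaging to a distance between label distributions, which they call the earth mover's distance. No graph enters their quantity.

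*Lower Bounds.* The lower bounds in [6], [11], [12] concern prescribed mixing or synchronization patterns. The use of unequal Hessians to turn local drift into bias goes back at least to [11]. Oracle lower bounds [13], [14] cover more general algorithms, but measure rounds or time and are not specific to a data placement.

*Thresholds and Transport.* Local balancing is known to route flows [15], and slope-constrained sandpiles solve transport problems [16]. The least compliance of a conductor of given mass is proportional to a squared transport cost [17]. These ideas motivate our analysis.

### C. Contributions

Our results concern the schemes of Section II-B under Assumptions 1–3, for sufficiently small $\varepsilon$.

- *A law for every graph and placement.* When $\mathsf D>0$, the number of transmissions needed for ergodic accuracy $\varepsilon$, in the worst case over losses, is $\Theta(n\mathsf D^2\beta L_0\Delta/\varepsilon^3)$ with universal constants. The loss parameters $\beta,L_0,\Delta$ are defined in Section IV-A.
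- *An optimal local trigger.* A single threshold attains this cost in $\mathcal O(L\Delta\alpha^2/(n\varepsilon^4))$ rounds, as for centralized SGD. No node computes a transport plan.
- *Converses for arbitrary schedules.* We bound the traffic across every cut, however the schedule is chosen. If no proper subset of nodes has the global class mixture, the bound on total traffic holds even for producing one accurate iterate.
- *Provable savings.* We give networks on which periodic gossip, or any data-independent schedule, needs $\Omega(n)$ times more transmissions.

The results isolate what scheduling alone can achieve. The converses do not cover gradient tracking, control variates, batch sizes that grow with $1/\varepsilon$, or the mixing of stored copies as in [1], [3]. Some such changes give a better dependence on $\varepsilon$ [11], [13]. We have not optimized the universal constants.

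Section II gives the model, Section III the algorithm, and Section IV the theorems. Section V concludes, and the main proofs are in the appendices.

*Notation:* Matrices have one column per node, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product, and $\mathbf J=\mathbf 1\mathbf 1^\top/n$. A bar denotes the average over nodes. The constants $c,C,C_0>0$ are universal, and $c,C$ may change between lines.

## II. System Model

This section defines the learning problem, the competing schemes and the quantity that governs their cost.

### A. Network and Learning Objective

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $n\ge2$ nodes. There are $m$ data classes, with expected losses $\ell_1,\dots,\ell_m:\mathbb R^d\to\mathbb R$. Node $i$ holds the classes in proportions $\pi_{ik}\ge0$, where $\sum_k\pi_{ik}=1$. The local and global objectives are

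$$f_i=\sum_k\pi_{ik}\ell_k,\qquad f=\frac1n\sum_if_i=\sum_k\bar\pi_k\ell_k .$$

We call $\boldsymbol\Pi=(\pi_{ik})$ the *placement*. The choice $\boldsymbol\Pi=\mathbf I$ gives each node its own loss.

### B. Gossip Schemes and Their Cost

A *mixing matrix* $\mathbf W$ is nonnegative, symmetric, doubly stochastic and positive semidefinite, with off-diagonal entries supported on $\mathcal E$. Semidefiniteness holds for pairwise averaging, for averaging over cliques, and whenever all self-weights are at least $1/2$. It excludes relaying models by swapping them.

A *gossip scheme* fixes a stepsize $\eta>0$ and a horizon $T$. It starts from $\mathbf X_0=\mathbf x_0\mathbf 1^\top$ and iterates

$$\mathbf X_{t+1}=(\mathbf X_t-\eta\mathbf G_t)\mathbf P_t. \tag{1}$$

Column $i$ of $\mathbf G_t$ is a stochastic gradient $\mathbf g_{i,t}$ of $f_i$ at $\mathbf x_{i,t}$. The matrix $\mathbf P_t$ is a finite, possibly empty, product of mixing matrices. Each factor is a *mixing step*. The factors may be chosen by any rule, including one that sees the losses and all future samples.

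In a mixing step, every node with $\mathbf W_{ii}<1$ transmits. We let $M$ count all transmissions, including those used only for triggering. One transmission may reach all neighbors of its sender. The point-to-point count of [1] lies between $M$ and $M$ times the maximum degree.

As in [1], accuracy is measured on the averaged model by

$$A_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\bar{\mathbf x}_t)\|^2 .$$

### C. Transport Cost of a Placement

For Euclidean vectors $\mathbf Z=[\mathbf z_1\cdots\mathbf z_n]$, put $\lambda(\mathbf Z)=\max_{\{i,j\}\in\mathcal E}\|\mathbf z_i-\mathbf z_j\|$ and

$$\mathsf D(\mathbf Z)=\frac1n\sum_k\Big\|\sum_i\pi_{ik}(\mathbf z_i-\bar{\mathbf z})\Big\|,\qquad \mathsf D=\max_{\lambda(\mathbf Z)\le1}\mathsf D(\mathbf Z). \tag{2}$$

It suffices to take $\mathbf z_i\in\mathbb R^n$. We have $0\le\mathsf D\le n$, and $\mathsf D=0$ exactly when all nodes hold the same mixture.

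To interpret (2), let $E_k$ be the least total of mass times hops needed to spread class $k$ evenly over the nodes. Then

$$\frac1{\sqrt m}\cdot\frac1n\sum_kE_k\ \le\ \mathsf D\ \le\ \frac1n\sum_kE_k, \tag{3}$$

with equality on the right when $m=2$.

Indeed, Kantorovich duality gives $E_k=\max\sum_i(\pi_{ik}-\bar\pi_k)\phi(i)$ over real $1$-Lipschitz functions $\phi$ on $\mathcal G$. Let $\phi_k$ be a maximizer. Projecting $\mathbf Z$ onto a unit vector proves the upper bound. The choice $\mathbf z_i=(\phi_k(i))_k/\sqrt m$ proves the lower bound. For $m=2$, take $z_i=\phi_1(i)$.

## III. Proposed Event-Triggered Framework

We explain why a threshold should be efficient and then describe the algorithm.

### A. Motivation for Thresholding the Links

Local gradients push the models apart, and gossip must carry the resulting imbalance across the graph. An exchange between nearly equal models costs a transmission and carries almost nothing. We therefore use a link only when its endpoints differ substantially. The trigger of [1] tells both endpoints when this happens.

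### B. Threshold Gossip

Partition $\mathcal E$ in advance into matchings $\mathcal E_0,\dots,\mathcal E_{\chi-1}$ with $\chi\le2n$, for example by greedy edge coloring. Each node stores its last broadcast model $\hat{\mathbf x}_i$ and those of its neighbors. All these snapshots initially equal $\mathbf x_0$.

**Algorithm 1** (round $t$ at node $i$, with threshold $\tau>0$).

**Step 1: Local update.** Compute $\mathbf x_{i,t}^+=\mathbf x_{i,t}-\eta\mathbf g_{i,t}$.

**Step 2: Trigger test.** If $\|\mathbf x_{i,t}^+-\hat{\mathbf x}_i\|\ge\tau$, broadcast $\mathbf x_{i,t}^+$ and make it the new $\hat{\mathbf x}_i$. Record the neighbors' broadcasts.

**Step 3: Exchange.** If $\{i,j\}\in\mathcal E_{t\bmod\chi}$ and $\|\hat{\mathbf x}_i-\hat{\mathbf x}_j\|\ge4\tau$, exchange current models with $j$ and set $\mathbf x_{i,t+1}=(\mathbf x_{i,t}^++\mathbf x_{j,t}^+)/2$. Otherwise set $\mathbf x_{i,t+1}=\mathbf x_{i,t}^+$.

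Both endpoints evaluate the same test in Step 3, so no negotiation is needed. The snapshots only select the links, and the averaging uses current models. Algorithm 1 is thus a gossip scheme with at most one mixing step per round.

### C. Dissipation in One Mixing Step

For a mixing step $\mathbf X\mapsto\mathbf X\mathbf W$ and a test matrix $\mathbf Z$, define the *dissipation* and the *load* by

$$\delta=\|\mathbf X\|_F^2-\|\mathbf X\mathbf W\|_F^2,\qquad q(\mathbf Z)=\sum_{\{i,j\}\in\mathcal E}\mathbf W_{ij}\|\mathbf z_i-\mathbf z_j\|^2 .$$

**Lemma 1.** *For any collection of mixing steps,*

$$\sum\langle\mathbf X-\mathbf X\mathbf W,\mathbf Z\rangle\le\Big(\sum\delta\Big)^{1/2}\Big(\sum q(\mathbf Z)\Big)^{1/2}.$$

*If $\lambda(\mathbf Z)\le1$, then $\sum q(\mathbf Z)\le M/2$. Every mixing matrix has $\mathbf W_{ii}\ge1/n$.*

*Proof.* Since $\mathbf 0\preceq\mathbf W\preceq\mathbf I$, we have $\delta\ge\langle\mathbf X(\mathbf I-\mathbf W),\mathbf X\rangle$. Also $q(\mathbf Z)=\langle\mathbf Z(\mathbf I-\mathbf W),\mathbf Z\rangle$. The first claim now follows from Cauchy–Schwarz. The second follows from $\sum_{\mathcal E}\mathbf W_{ij}=\frac12\sum_i(1-\mathbf W_{ii})$, and the third from $\mathbf W\succeq\mathbf J$. ∎

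## IV. Convergence and Communication Analysis

We state the assumptions, bound the error and cost of Algorithm 1, and give the matching converses.

### A. Assumptions

All parameters below are positive.

**Assumption 1 (Smoothness).** Each $\ell_k$ has an $L$-Lipschitz gradient and an $H$-Lipschitz Hessian. Also $f(\mathbf x_0)-\inf f\le\Delta$.

**Assumption 2 (Bounded Dissimilarity).** $\|\nabla\ell_k(\mathbf x)-\nabla f(\mathbf x)\|\le\beta$ for all $k$ and $\mathbf x$.

**Assumption 3 (Bounded Variance).** $\mathbf g_{i,t}=g_i(\mathbf x_{i,t};\xi_{i,t})$, where the samples $\xi_{i,t}$ are independent. For each $\mathbf x$, $g_i(\mathbf x;\xi_{i,t})$ has mean $\nabla f_i(\mathbf x)$ and variance at most $\alpha^2$.

The Hessian condition is additional to those of [1], and Assumption 2 is imposed class by class. A problem satisfying Assumptions 1–3, in any dimension, is *admissible*. Put

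$$L_0=\min\{L,\sqrt{\beta H}\},\qquad Q_\varepsilon=\frac{\beta L_0\Delta}{\varepsilon^3}.$$

### B. Global Average Dynamics

Mixing preserves the average, so $\bar{\mathbf x}_{t+1}=\bar{\mathbf x}_t-\eta\bar{\mathbf g}_t$. This is an SGD step with bias

$$\mathbf e(\mathbf X)=\frac1n\sum_i\nabla f_i(\mathbf x_i)-\nabla f(\bar{\mathbf x}).$$

The imbalance that gossip must carry is measured by the earth mover's norm of the local gradients,

$$\mathrm{EMD}(\mathbf x)=\max_{\lambda(\mathbf Z)\le1}\sum_i\langle\nabla f_i(\mathbf x)-\nabla f(\mathbf x),\mathbf z_i\rangle .$$

The next lemma shows that $\mathsf D$ controls both quantities. This is why it appears squared in the cost.

**Lemma 2.** *For every admissible problem, with $\lambda=\lambda(\mathbf X)$,*

$$\tfrac12\sum_i\|\nabla f_i(\mathbf x)-\nabla f(\mathbf x)\|\le\mathrm{EMD}(\mathbf x)\le n\beta\mathsf D, \tag{4}$$

$$\|\mathbf e(\mathbf X)\|\le\min\{2L_0\mathsf D\lambda+Hn^2\lambda^2/2,\ Ln\lambda\}. \tag{5}$$

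*Proof.* For the left side of (4), take $\mathbf z_i$ of length $1/2$ along $\nabla f_i-\nabla f$. For the right side, write the sum defining $\mathrm{EMD}$ as $\sum_k\langle\nabla\ell_k-\nabla f,\sum_i\pi_{ik}(\mathbf z_i-\bar{\mathbf z})\rangle$.

The map $\nabla\ell_k-\nabla f$ is bounded by $\beta$ and has a $2H$-Lipschitz derivative. A central difference with step $s$ bounds that derivative by $\beta/s+Hs$. Optimizing $s$, and using also the bound $2L$, gives $\|\nabla^2\ell_k-\nabla^2f\|\le2L_0$.

Since $\sum_i(\mathbf x_i-\bar{\mathbf x})=\mathbf 0$, the first-order Taylor term of $\mathbf e(\mathbf X)$ is

$$\frac1n\sum_k(\nabla^2\ell_k-\nabla^2f)(\bar{\mathbf x})\sum_i\pi_{ik}(\mathbf x_i-\bar{\mathbf x}).$$

Its norm is at most $2L_0\mathsf D\lambda$. The bound on the remainder and the second bound in (5) follow from $\|\mathbf x_i-\bar{\mathbf x}\|\le n\lambda$. ∎

### C. Ergodic Convergence Result

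The following theorem is proved in Appendix A.

**Theorem 1.** *There is $K$, depending only on $n,L,H,\alpha,\beta$, such that for $0<\eta\le\tau\le1/K$ and every admissible problem, Algorithm 1 satisfies*

$$A_T\le\frac{2\Delta}{\eta T}+\frac{L\eta\alpha^2}{n}+400L_0^2\mathsf D^2\tau^2+K(\tau^4+\eta\tau), \tag{6}$$

$$\mathbb EM\le\eta T\Big[\frac{52\,\Gamma_T+2n\sqrt{A_T}}{\tau}+K\Big(1+\frac{\eta}{\tau^2}\Big)\Big], \tag{7}$$

*where $\Gamma_T=\frac1T\sum_{t<T}\mathbb E\,\mathrm{EMD}(\bar{\mathbf x}_t)\le n\beta\mathsf D$.*

The leading terms contain no spectral gap. Through $\Gamma_T$, the cost also adapts to the gradients actually encountered.

### D. Converse Results

The first converse holds for every placement and is proved in Appendix B.

**Theorem 2.** *Fix $\mathcal G$, $\boldsymbol\Pi$, the loss and noise parameters, and $\mathbf Z$ with $\mathsf D(\mathbf Z)>0$. For every sufficiently small $\varepsilon$, there is an admissible problem on which every gossip scheme with $A_T\le\varepsilon^2$ satisfies*

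$$\mathbb E\sum_{\text{mixing steps}}q(\mathbf Z)\ \ge\ c\,n\,\mathsf D(\mathbf Z)^2Q_\varepsilon .$$

When $\mathbf Z$ is the indicator of a set $\mathcal S$, this is a cut bound. The expected total weight on the links leaving $\mathcal S$ is at least

$$\frac cn\Big(\sum_k\Big|\sum_{i\in\mathcal S}(\pi_{ik}-\bar\pi_k)\Big|\Big)^2Q_\varepsilon. \tag{8}$$

A scheme that needs only one good iterate might try to postpone communication until the end. Generically this does not help. Call $\boldsymbol\Pi$ *irreducible* if no nonempty proper subset of nodes has average mixture $(\bar\pi_k)_k$. This holds for $\boldsymbol\Pi=\mathbf I$. For $m\ge2$ it holds for almost every placement, since each subset imposes a nontrivial linear constraint. Appendix C proves the following.

**Theorem 3.** *Let $\boldsymbol\Pi$ be irreducible. For every sufficiently small $\varepsilon$, there is an admissible problem on which every gossip scheme with $\min_{t\le T}\mathbb E\|\nabla f(\bar{\mathbf x}_t)\|^2\le\varepsilon^2$ has $\mathbb EM\ge c\,n\mathsf D^2Q_\varepsilon$.*

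Theorems 1 and 2 combine into the main result.

**Theorem 4 (Earth mover's law).** *Fix a connected graph, a placement with $\mathsf D>0$, and $L,H,\alpha,\beta,\Delta$. For every sufficiently small $\varepsilon$:*

*(i) Algorithm 1 with*

$$\eta=\frac{n\varepsilon^2}{4L\alpha^2},\qquad\tau=\frac{\varepsilon}{40L_0\mathsf D},\qquad T=\Big\lceil\frac{32L\Delta\alpha^2}{n\varepsilon^4}\Big\rceil$$

*has $A_T\le\varepsilon^2$ and $\mathbb EM\le Cn\mathsf D^2Q_\varepsilon$ on every admissible problem.*

*(ii) On some admissible problem, every gossip scheme with $A_T\le\varepsilon^2$ has $\mathbb EM\ge cn\mathsf D^2Q_\varepsilon$, whatever its stepsize and horizon.*

*Proof.* In (i), each of the first three terms of (6) is at most $\varepsilon^2/4$, and the last is $\mathcal O(\varepsilon^3)$. In (7), $\eta T=(8+o(1))\Delta/\varepsilon^2$, and the bracket is at most $2080\,n\mathsf D^2\beta L_0/\varepsilon+\mathcal O(1)$. For (ii), apply Theorem 2 to a maximizer in (2) and use Lemma 1. ∎

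The value of $\mathsf D$ is used only to convert a target accuracy into a threshold.

### E. Discussion of Representative Placements

In each case there are two classes and each node holds one of them, so (3) gives $\mathsf D$ exactly. Accuracy is ergodic, and $n$ is even.

**Case A (ring).** If the classes alternate, then $\mathsf D=1/2$ and the optimal cost is $\Theta(nQ_\varepsilon)$. If they occupy two equal arcs, then $\mathsf D=\Theta(n)$ and the cost is $\Theta(n^3Q_\varepsilon)$. The graph and the collection of local datasets are the same in both placements.

**Case B (two cliques joined by one link).** Give one class to each of two cliques of size $n/2$. Then $1/2\le\mathsf D\le3/2$, and Algorithm 1 uses $\mathcal O(nQ_\varepsilon)$ transmissions. By (8), an endpoint of the bridge must transmit $\Omega(nQ_\varepsilon)$ times in the worst case. Any scheme in which all nodes transmit equally often therefore needs $\Omega(n^2Q_\varepsilon)$ transmissions. This includes full communication and periodic gossip with any period.

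**Case C (one unusual node).** On the complete graph, let a single node hold the second class. Then $\mathsf D=2(n-1)/n^2$. Algorithm 1 uses $\mathcal O(Q_\varepsilon/n)$ transmissions, with the same parameters wherever that node is. By (8), the unusual node must transmit $\Omega(Q_\varepsilon/n)$ times in the worst case. A scheme whose parameters and schedule are drawn independently of the data must grant this many to every node if it is to succeed for all positions. It therefore needs $\Omega(Q_\varepsilon)$ transmissions.

## V. Conclusions

For SGD with symmetric, positive semidefinite gossip under Assumptions 1–3, the graph and the data placement determine the worst-case cost of high accuracy through the single number $n\mathsf D^2$. A local threshold attains that cost, and no schedule in this class improves on it by more than a constant factor. We leave open the best-iterate cost for reducible placements, and whether a local trigger can avoid the degree factor in the point-to-point count.

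## Appendix A: Proof of Theorem 1

Here $K$ depends only on $n,L,H,\alpha,\beta$ and may change between lines. Write $[\![a]\!]=\frac1T\sum_{t<T}\mathbb Ea_t$. Put $\lambda_t=\lambda(\mathbf X_t)$, $\mathbf U_t=\mathbf X_t(\mathbf I-\mathbf J)$ and $\hat{\mathbf G}_t=\mathbf G_t(\mathbf I-\mathbf J)$. The assumptions give

$$\|\mathbf U_t\|_F\le K\lambda_t,\qquad\mathbb E\|\hat{\mathbf G}_t\|_F^2\le K(1+\mathbb E\lambda_t^2). \tag{9}$$

All second moments are finite, by induction on $t$.

Let $\delta_t$ be the dissipation in round $t$. Averaging over a matching is an orthogonal projection, so it moves the model matrix by exactly $\sqrt{\delta_t}$. After the trigger test, every model is within $\tau$ of its snapshot. The two models in an exchange thus differ by at least $2\tau$, and each exchange contributes at least $2\tau^2$ to $\delta_t$.

**Step 1: Differences across links.** At the end of a round in which a link is eligible, its endpoints differ by at most $6\tau$. Each link is eligible once every $\chi$ rounds, and all models agree initially. Hence

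$$\lambda_t\le6\tau+\omega_t,\qquad\omega_t=\sqrt2\sum_{s=\max\{0,t-\chi\}}^{t-1}\big(\eta\|\hat{\mathbf G}_s\|_F+\sqrt{\delta_s}\big).$$

Let $\Omega=[\![\omega^2]\!]$. By Cauchy–Schwarz and (9), $\Omega\le K([\![\delta]\!]+\eta^2+\eta^2\Omega)$. For small $\eta$, this gives

$$\Omega\le K([\![\delta]\!]+\eta^2). \tag{10}$$

**Step 2: Total dissipation.** The update gives

$$\|\mathbf U_{t+1}\|_F^2=\|\mathbf U_t\|_F^2-2\eta\langle\mathbf U_t,\mathbf G_t\rangle+\eta^2\|\hat{\mathbf G}_t\|_F^2-\delta_t .$$

The conditional mean of $\langle\mathbf U_t,\mathbf G_t\rangle$ has absolute value at most $\lambda_t\mathrm{EMD}(\bar{\mathbf x}_t)+L\|\mathbf U_t\|_F^2$. Sum over $t$, using $\mathbf U_0=\mathbf 0$ and $\mathrm{EMD}\le K$, to obtain

$$[\![\delta]\!]\le12\eta\tau\Gamma_T+K\eta\big(\sqrt\Omega+\Omega+\tau^2+\eta\big).$$

By (10) and Young's inequality, each of $K\eta\sqrt\Omega$ and $K\eta\Omega$ is at most $[\![\delta]\!]/4+K\eta^2$ for small $\eta$. Therefore

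$$[\![\delta]\!]\le24\eta\tau\Gamma_T+K\eta(\tau^2+\eta),\qquad\Omega\le K\eta\tau. \tag{11}$$

**Step 3: Descent.** Apply (5). If $\omega_t\le\tau$, then $\|\mathbf e(\mathbf X_t)\|\le14L_0\mathsf D\tau+K\tau^2$. Otherwise $\|\mathbf e(\mathbf X_t)\|\le K\omega_t$. Thus

$$[\![\|\mathbf e\|^2]\!]\le400L_0^2\mathsf D^2\tau^2+K(\tau^4+\eta\tau).$$

Conditionally on the past, $\bar{\mathbf g}_t$ has mean $\nabla f(\bar{\mathbf x}_t)+\mathbf e(\mathbf X_t)$ and variance at most $\alpha^2/n$. For $\eta\le1/L$, smoothness gives

$$\mathbb Ef(\bar{\mathbf x}_{t+1})\le\mathbb Ef(\bar{\mathbf x}_t)-\frac\eta2\mathbb E\|\nabla f(\bar{\mathbf x}_t)\|^2+\frac\eta2\mathbb E\|\mathbf e(\mathbf X_t)\|^2+\frac{L\eta^2\alpha^2}{2n}.$$

Summing over $t$ proves (6).

**Step 4: Counting transmissions.** Let $N$ be the number of exchanges. They use $2N$ transmissions, and $\mathbb EN\le T[\![\delta]\!]/(2\tau^2)$.

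The triggered broadcasts of node $i$ divide its history into intervals. Over all nodes, at most $2N$ intervals contain an exchange. In any other completed interval, the gradient steps sum to a vector of norm at least $\tau$. In such an interval, either

$$\eta\sum_t\|\nabla f_i(\mathbf x_{i,t})\|\ge\frac\tau2\quad\text{or}\quad\eta\Big\|\sum_t\big(\mathbf g_{i,t}-\nabla f_i(\mathbf x_{i,t})\big)\Big\|\ge\frac\tau2 .$$

Whether two gradient steps lie in the same interval is determined before the later sample is drawn. Cross terms therefore vanish, and the squared noise sums over all intervals of one node have total expectation at most $T\alpha^2$. It follows that

$$\mathbb EM\le4\,\mathbb EN+\frac{2\eta}\tau\sum_{t,i}\mathbb E\|\nabla f_i(\mathbf x_{i,t})\|+\frac{4nT\eta^2\alpha^2}{\tau^2}.$$

By (4), $\sum_i\|\nabla f_i(\mathbf x_{i,t})\|\le n\|\nabla f(\bar{\mathbf x}_t)\|+2\,\mathrm{EMD}(\bar{\mathbf x}_t)+K\lambda_t$. Also $[\![\lambda]\!]\le K\tau$ by (11). Substituting these bounds and (11) proves (7). ∎

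## Appendix B: Proof of Theorem 2

From here on, $K$ and the asymptotic notation may depend on all fixed data, but not on $\varepsilon$ or the scheme. Steps 1 and 2 are shared with Appendix C.

**Step 1: Two hard problems.** We may assume $\mathbf z_i\in\mathbb R^n$ and $\bar{\mathbf z}=\mathbf 0$. Let $\mathbf h_k$ be a unit vector along $\sum_i\pi_{ik}\mathbf z_i$, chosen arbitrarily if this sum vanishes. Put

$$\tilde{\mathbf h}_k=\mathbf h_k-\sum_l\bar\pi_l\mathbf h_l,\qquad\mathbf a_i=\sum_k\pi_{ik}\tilde{\mathbf h}_k .$$

These vectors have norm at most $2$, and $\sum_i\langle\mathbf a_i,\mathbf z_i\rangle=n\mathsf D(\mathbf Z)$.

Fix three smooth functions:

- a cutoff $\zeta$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$;
- a $6$-periodic function $p$ with $p(v)=e^{-v}$ on $[0,5]$;
- a convex function $r_0$ with $r_0'=-2$ on $(-\infty,1/4]$ and $r_0'=0$ on $[1/2,\infty)$.

Let $r(s)=\Delta\,r_0(\varepsilon s/\Delta)$. Then $r'(s)=-2\varepsilon$ for $s\le\Delta/(4\varepsilon)$, and $r(0)-\inf r\le\Delta$. Its second and third derivatives are $o(1)$ uniformly.

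For $\mathbf y=(\mathbf u,v)\in\mathbb R^n\times\mathbb R$, define

$$\boldsymbol\varphi_1(\mathbf y)=\zeta(\|\mathbf y\|^2)(1+v)\mathbf u,\qquad\boldsymbol\varphi_2(\mathbf y)=\zeta(\|\mathbf u\|^2)p(v)\mathbf u .$$

For $\|\mathbf a\|\le2$, the first three derivatives of $\langle\mathbf a,\boldsymbol\varphi_j\rangle$ have operator norm at most a universal $C_0\ge2$. Set

$$\beta_0=\beta/C_0,\qquad\mu=L/4,\qquad\rho=16\beta/L_0,\qquad\vartheta=\beta/\rho\le\mu/4 .$$

With scalar coordinates $s$ and $w$, the two problems are

$$\ell_k(\mathbf y,s,w)=\frac\mu2\|\mathbf y\|^2+r(s)+\frac L2w^2-\beta_0\rho\,\langle\tilde{\mathbf h}_k,\boldsymbol\varphi_1(\mathbf y/\rho)\rangle, \tag{12}$$

$$\ell_k(\mathbf y,w)=\frac\mu2\|\mathbf u\|^2+r(v)+\frac L2w^2-\beta_0\rho\,\langle\tilde{\mathbf h}_k,\boldsymbol\varphi_2(\mathbf y/\rho)\rangle. \tag{13}$$

Both start at the origin. The stochastic gradients are exact except for independent, symmetric $\pm\alpha$ noise in the coordinate $w$.

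In each problem, the last term cancels in $f$. Its first three derivatives are bounded by $\beta$, $\vartheta$ and $\beta/\rho^2\le H/256$. Both problems are therefore admissible for small $\varepsilon$.

**Step 2: Noise limits the stepsize.** For every schedule, $\bar w_{t+1}$ equals $(1-\eta L)\bar w_t$ plus independent noise of variance $\eta^2\alpha^2/n$. Whenever $\eta Lt\ge1$,

$$\mathbb E\|\nabla f(\bar{\mathbf x}_t)\|^2\ge\frac{L^2\eta^2\alpha^2}n\sum_{j<t}(1-\eta L)^{2j}\ge\frac{L\eta\alpha^2}{4n}. \tag{14}$$

For $\eta L\le1$ this follows by summing the series. For $\eta L>1$ the term $j=0$ suffices.

**Step 3: The horizon.** Now use problem (12), and suppose $A_T\le\varepsilon^2$. All nodes share the same coordinate $s$. If $\eta T\le\Delta/(8\varepsilon^2)$, or if $T=1$, then $r'(s_t)=-2\varepsilon$ for every $t<T$, a contradiction. So $\eta T>\Delta/(8\varepsilon^2)$ and $T\ge2$.

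For small $\varepsilon$, (14) then applies to all $t\ge T/2$. These make up at least a third of the indices $t<T$. Hence

$$\eta T>\frac\Delta{8\varepsilon^2},\qquad\eta\le\frac{12n\varepsilon^2}{L\alpha^2}. \tag{15}$$

**Step 4: Accuracy limits dissipation.** Let $\mathbf Y_t$ collect the $\mathbf y$-parts of the models, and measure dissipation on this matrix. Put $\mathbf b_i=\beta_0(\mathbf a_i,0)$ and $\mathbf B=[\mathbf b_1\cdots\mathbf b_n]$. Write

$$-\nabla_{\mathbf y}f_i=-\mu\mathbf y+\mathbf b_i+\mathbf R_i(\mathbf y).$$

We have $\|\mathbf b_i+\mathbf R_i\|\le\beta$. If $R_i^v$ is the $v$-component of $\mathbf R_i$, Taylor's theorem at the origin gives

$$\|\mathbf R_i(\mathbf y)\|\le\vartheta\|\mathbf y\|,\qquad\big|\rho R_i^v(\mathbf y)-\langle\mathbf b_i,\mathbf y\rangle\big|\le\frac\vartheta2\|\mathbf y\|^2. \tag{16}$$

Since $\eta\mu\le1$, the ball $\|\mathbf y\|\le\beta/\mu$ is invariant under gradient and mixing steps. Telescoping $\|\mathbf Y_t\|_F^2$ yields

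$$\sum\delta+2\eta(\mu-\vartheta)\sum_{t<T}\|\mathbf Y_t\|_F^2\le2\eta\sum_{t<T}\langle\mathbf B,\mathbf Y_t\rangle+K\eta^2T .$$

Next, $\bar v_{t+1}=\bar v_t-\eta\mu\bar v_t+\frac\eta n\sum_iR_i^v(\mathbf y_{i,t})$. Summing this identity and using (16) gives

$$\eta\sum_{t<T}\langle\mathbf B,\mathbf Y_t\rangle\le n\rho\eta\sum_{t<T}\mu\bar v_t+\frac{\eta\vartheta}2\sum_{t<T}\|\mathbf Y_t\|_F^2+K .$$

The number $\mu\bar v_t$ is a coordinate of $\nabla f(\bar{\mathbf x}_t)$, so $\mathbb E\sum_{t<T}\mu\bar v_t\le T\varepsilon$. By (15), $K+K\eta^2T=o(\varepsilon\eta T)$. Combining the last two displays, for small $\varepsilon$,

$$\mathbb E\sum\delta+\eta\mu\sum_{t<T}\mathbb E\|\mathbf Y_t\|_F^2\le3n\rho\,\varepsilon\,\eta T. \tag{17}$$

**Step 5: The imbalance must be transported.** Pad $\mathbf Z$ with a zero $v$-coordinate. Telescoping $\langle\mathbf Y_t,\mathbf Z\rangle$ gives

$$\sum_{\text{mixing steps}}\langle\mathbf Y-\mathbf Y\mathbf W,\mathbf Z\rangle\ge\eta T\beta_0n\mathsf D(\mathbf Z)-K-K\eta\sum_{t<T}\|\mathbf Y_t\|_F .$$

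By (15) and (17), the two error terms have expectation $o(\eta T)$. Lemma 1, Cauchy–Schwarz and (17) now give

$$\tfrac14\big(\eta T\beta_0n\mathsf D(\mathbf Z)\big)^2\le3n\rho\,\varepsilon\,\eta T\cdot\mathbb E\sum q(\mathbf Z).$$

Substituting $\rho=16\beta/L_0$ and $\eta T>\Delta/(8\varepsilon^2)$ proves the theorem. ∎

## Appendix C: Proof of Theorem 3

We use problem (13). To become stationary, the network must travel through many periods of $p$. We show that it can cross a period only if the nodes stay together most of the time and dissipate little.

**Step 1: Reduction to one period.** Let $\mathbf Z$ be a centered maximizer in (2). For a nonempty proper set $\mathcal S$, the sum

$$\sum_{i\in\mathcal S}\mathbf a_i=\sum_k\sum_{i\in\mathcal S}(\pi_{ik}-\bar\pi_k)\mathbf h_k$$

is a nonzero linear function of $(\mathbf h_k)$, by irreducibility. Perturb the $\mathbf h_k$ within the unit ball so that none of these sums vanishes and $\sum_i\langle\mathbf a_i,\mathbf z_i\rangle\ge n\mathsf D/2$. The problem remains admissible. In this appendix, put $\mathbf b_i=\beta_0\mathbf a_i$.

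After truncating the run, we may assume $\mathbb E\|\nabla f(\bar{\mathbf x}_T)\|^2\le\varepsilon^2$. By Markov's inequality, $\bar v_T>\Delta/(4\varepsilon)$ with probability at least $3/4$. Since $\bar v$ moves by at most $\eta(\beta+2\varepsilon)$ per round, $\eta LT\ge1$ for small $\varepsilon$. Then (14) gives $\eta=\mathcal O(\varepsilon^2)$. We fix a run with $\bar v_T>\Delta/(4\varepsilon)$ and argue deterministically.

Measure $\mathbf u$ and $v$ in units of $\rho$. Put $h=\eta/\rho$ and $\kappa=\mu\rho\ge\beta$. The region $\|\mathbf u\|\le1$ is invariant. Within it, and for $v\le\Delta/(4\varepsilon\rho)$, a gradient step at node $i$ is

$$(\mathbf u,v)\ \leftarrow\ (\mathbf u,v)+h\big(-\kappa\mathbf u+p(v)\mathbf b_i,\ \ 2\varepsilon+p'(v)\langle\mathbf b_i,\mathbf u\rangle\big). \tag{18}$$

At least $\Delta/(25\varepsilon\rho)$ intervals $[6j,6j+5]$, $j\ge0$, lie in this range of $v$. Fix one and shift it to $[0,5]$. Dissipation is now measured on the matrix $\mathbf U$ of $\mathbf u$-parts.

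**Step 2: A height function.** Put $\Lambda_i=v_i+\|\mathbf u_i\|^2/2$ and $\Lambda^*=\max_i\Lambda_i$. While $\Lambda^*\le5$, two facts hold.

(a) If $\Lambda_i\ge1/2$, then $v_i\in[0,5]$, where $p'=-p$. By (18), a gradient step changes $\Lambda_i$ by $h(2\varepsilon-\kappa\|\mathbf u_i\|^2)$ plus a term in $[0,Kh^2]\subset[0,\varepsilon h]$. If $\Lambda_i<1/2$, the step leaves it below $1$.

(b) A mixing step replaces $\Lambda_i$ by $\sum_j\mathbf W_{ij}\Lambda_j-s_i/2$, where

$$s_i=\sum_j\mathbf W_{ij}\|\mathbf u_j\|^2-\Big\|\sum_j\mathbf W_{ij}\mathbf u_j\Big\|^2\ge0,\qquad\sum_is_i=\delta .$$

In particular, $\max\{\Lambda^*,1\}$ grows by at most $3\varepsilon h$ per round.

Let $t_1$ be the first time with $\Lambda^*\ge4$, and let $t_0-1$ be the last earlier time with $\Lambda^*<2$. Then $2\le\Lambda^*<4$ for $t_0\le t<t_1$, and

$$\mathcal T:=h(t_1-t_0)\ge\frac1{2\varepsilon}. \tag{19}$$

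These ranges of rounds are disjoint for different periods.

**Step 3: Most windows lose little height.** For $\theta\ge1$, let $\Phi_\theta=\sum_i(\Lambda_i-\theta)_+$. Define the *$\theta$-loss* of a mixing step as the decrease of $\Phi_\theta$. For a gradient step, define it as $3n\varepsilon h$ plus the decrease of $\Phi_\theta$. By (a), (b) and convexity, all losses are nonnegative. Their total from $t_0$ to $t_1$ is at most

$$2n+3n\varepsilon\mathcal T\le7n\varepsilon\mathcal T. \tag{20}$$

Fix a small $\gamma\in(0,1]$ and a large $R$, both independent of $\varepsilon$ and chosen in Step 5. Let $\sigma=\gamma/(2n+2)$, and consider the grid $\{1,1+\sigma,1+2\sigma,\dots\}\cap[1,4]$.

Divide the rounds into complete windows of $\lceil R/h\rceil$ rounds, and put $R'=h\lceil R/h\rceil\in[R,2R]$. Call a window *good* if its total $\theta$-loss is at most $\sqrt\varepsilon$ for every grid point $\theta$. By (20), at most $K\sqrt\varepsilon\,\mathcal T$ windows are not good. So at least $\mathcal T/(4R)$ are good when $\varepsilon$ is small.

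**Step 4: The leading group persists in a good window.** Let $\Lambda^\circ\in[2,4)$ be the value of $\Lambda^*$ at the start of a good window. Each $\Lambda_i$ is at distance less than $\sigma$ from at most two grid points. Among the $2n+1$ largest grid points below $\Lambda^\circ$, some $\theta$ is therefore at distance at least $\sigma$ from all the $\Lambda_i$. It satisfies $\theta-\sigma\ge\Lambda^\circ-\gamma\ge1$.

Let $\mathcal S$ be the nonempty set of nodes initially above $\theta$. Call a state *separated* if $\Lambda_i\ge\theta+\sigma/2$ on $\mathcal S$ and $\Lambda_j\le\theta-\sigma/2$ off $\mathcal S$. We track

$$\Lambda_{\rm in}=\min_{i\in\mathcal S}\Lambda_i,\qquad\Lambda_{\rm out}=\max\big(\{1\}\cup\{\Lambda_j:j\notin\mathcal S\}\big).$$

Consider one step from a separated state, with $\theta$-loss $l\le\sqrt\varepsilon$.

*Gradient step.* No node crosses $\theta$. By (a), $l\ge h\kappa\sum_{i\in\mathcal S}\|\mathbf u_i\|^2$. Thus $\Lambda_{\rm in}$ falls by at most $l$, and $\Lambda_{\rm out}$ rises by at most $3\varepsilon h$.

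*Mixing step.* The new value of $\Lambda_i-\theta$ is $P_i-N_i$, where

$$P_i=\sum_{j\in\mathcal S}\mathbf W_{ij}(\Lambda_j-\theta),\qquad N_i=\frac{s_i}2+\sum_{j\notin\mathcal S}\mathbf W_{ij}(\theta-\Lambda_j).$$

Both are nonnegative and $\sum_iP_i=\Phi_\theta$, so $l=\sum_i\min\{P_i,N_i\}$. For $i\in\mathcal S$, Lemma 1 gives $P_i\ge\sigma/(2n)>\sqrt\varepsilon$, so the minimum must be $N_i$. Writing $\nu=\sum_{i\in\mathcal S,j\notin\mathcal S}\mathbf W_{ij}$, we obtain

$$l\ge\sum_{i\in\mathcal S}N_i\ge\sigma\nu/2 .$$

All heights are at most $5$. Hence $\Lambda_{\rm in}$ falls by at most $4\nu+l$, and $\Lambda_{\rm out}$ rises by at most $4\nu$.

Over the window, these changes total at most $K\sqrt\varepsilon+3\varepsilon R'<\sigma/2$. By induction, every state in the window is separated. Moreover, throughout the window,

$$|\Lambda_i-\Lambda^\circ|\le\gamma\quad(i\in\mathcal S),\qquad\sum\nu=o(1),\qquad h\sum_t\sum_{i\in\mathcal S}\|\mathbf u_{i,t}\|^2=o(1). \tag{21}$$

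**Step 5: The leading group is the whole network.** For $i\in\mathcal S$, (21) gives $|p(v_i)-e^{-\Lambda^\circ}|\le\gamma+\|\mathbf u_i\|^2/2$. By (18), (21) and Cauchy–Schwarz, the gradient steps of the window add to $\mathbf u_i$ a total of

$$R'e^{-\Lambda^\circ}\mathbf b_i+\mathbf r_i,\qquad\|\mathbf r_i\|\le\beta\gamma R'+o(1). \tag{22}$$

Mixing changes $\sum_{i\in\mathcal S}\mathbf u_i$ by at most $2\sum\nu=o(1)$. Since $\|\mathbf u_i\|\le1$ at all times,

$$R'\Big(e^{-4}\Big\|\sum_{i\in\mathcal S}\mathbf b_i\Big\|-n\beta\gamma\Big)\le2n+o(1).$$

By Step 1, we can choose $\gamma$ small and then $R$ large so that this fails for every nonempty proper $\mathcal S$. Thus $\mathcal S=\mathcal V$.

Now telescope $\langle\mathbf U,\mathbf Z\rangle$ over the window and use (22). With $z=\sum_i\|\mathbf z_i\|$,

$$\sum\langle\mathbf U-\mathbf U\mathbf W,\mathbf Z\rangle\ge R'\Big(\frac{e^{-4}\beta_0n\mathsf D}2-\beta\gamma z\Big)-2z-o(1)\ge\frac{e^{-4}}4R\beta_0n\mathsf D. \tag{23}$$

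The last inequality again holds for $\gamma$ small and $R$ large, independently of $\varepsilon$.

**Step 6: Counting transmissions.** In a good window, all heights exceed $1$ before and after every step. By (b), the $1$-loss of each mixing step is then exactly $\delta/2$. By (20), the total dissipation in good windows is at most $14n\varepsilon\mathcal T$.

Sum (23) over the good windows, of which there are at least $\mathcal T/(4R)$. Lemma 1 and (19) show that the number of transmissions between $t_0$ and $t_1$ is at least

$$c\,\frac{(\mathcal T\beta n\mathsf D)^2}{n\varepsilon\mathcal T}\ \ge\ c\,\frac{n\beta^2\mathsf D^2}{\varepsilon^2}.$$

The factor $R$ has cancelled, so $c$ is universal. Summing over the at least $\Delta/(25\varepsilon\rho)$ periods gives $M\ge c\,n\mathsf D^2Q_\varepsilon$. This holds on an event of probability at least $3/4$, which proves the theorem. ∎
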